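# Estimation of Discrete Choice Models: A Sharp Threshold for the Oracle Property

Claude

*Autonomous unpublished manuscript*

## Abstract

We study demand estimation from $M$ markets with $N$ sampled consumers each, when tastes and unobserved product qualities vary nonparametrically with $p$ consumer characteristics. Doudchenko and Drynkin (2020) state sufficient conditions for a two-step estimator to behave as if the conditional choice probabilities were known. We find the necessary and sufficient condition. If tastes have smoothness $\alpha$ and qualities have smoothness $\beta\le\alpha$, this oracle property is attainable if and only if
$$N\gg M^{p/(2\alpha)}+M^{p/(4\alpha)+p/(8\beta)}.$$
The estimator that attains it allows the prediction step to be biased and to converge at an arbitrarily slow polynomial rate. We also find the exact threshold for the oracle property to hold uniformly over consumer types, and the minimax rates below the thresholds, up to a logarithmic factor in one regime.

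## 1 Introduction

Evaluating a tax or a merger often requires knowing how particular types of consumers respond to prices. Individual level data make it possible to estimate these responses without specifying how tastes depend on demographics. The cost is that few of the consumers sampled in any one market resemble the type of interest.

Doudchenko and Drynkin (2020), henceforth DD, propose a method for this setting called NAME. It predicts each market's choice probabilities at a consumer type $z$, inverts them, and solves the usual moment conditions for the taste parameter $\theta(z)$. Their main result, Theorem 2, states that NAME has the same first-order expansion as the estimator that uses the true probabilities. Their Corollary 2 reduces its conditions to a prediction bias of order $o(M^{-1/2})$ and a prediction variance of order $o(1)$.

We determine exactly when this expansion can be achieved by any method. Suppose that tastes have Hölder smoothness $\alpha$. Suppose that the market-specific functions, namely unobserved quality and the density of consumer types, have smoothness $\beta\le\alpha$. Our main result, Theorem 3, shows that the expansion is attainable at a given type if and only if
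$$N\gg M^{p/(2\alpha)}+M^{p/(4\alpha)+p/(8\beta)}.$$
It is attainable uniformly over types if and only if
$$N\gg M^{p/(2\alpha)}\log M+M^{p/(4\alpha)+p/(8\beta)}\sqrt{\log M}.$$
Here $\gg$ means that the ratio diverges. The first term is the cost of learning tastes from the pooled sample. The second comes from the curvature of the demand inversion, which lets fine variation in unobserved quality imitate a change in tastes.

The table compares the pointwise requirements. Section 4.1 explains the first two rows, and shows that the conditions of DD omit a bias created by the inversion.

| Route to the oracle property | $N$ must exceed | $p=2,\ \alpha=4,\ \beta=1$ |
|---|---|---|
| NAME with the usual kernel bounds, inversion bias included | $M^{1/2+p/(2\beta)}$ | $M^{3/2}$ |
| Corollary 2 of DD, taken at face value | $M^{p/(2\beta)}$ | $M$ |
| Theorem 3 (necessary and sufficient) | $M^{p/(2\alpha)}+M^{p/(4\alpha)+p/(8\beta)}$ | $M^{3/8}$ |

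The results cover the random coefficients logit model. The distribution of consumer types may be unknown, differ across markets, and be correlated with unobserved quality.

## 2 Related Literature

The model builds on Berry (1994) and Berry, Levinsohn and Pakes (1995). Berry, Linton and Pakes (2004), Freyberger (2015), and Chen and Nesheim (2026) study sampling error in aggregate shares. Freyberger derives and corrects the leading inversion bias. Berry and Haile (2024) establish nonparametric identification with micro data, and Grigorian (2026) gives a consistent sieve estimator. Bonhomme, Jochmans and Weidner (2024) and Beyhum et al. (2026) correct incidental parameter bias to high order. In these papers each market or unit carries a finite-dimensional unobservable. Here it carries an unknown function.

Cai and Yuan (2011) find the transition at $N\asymp M^{p/(2\alpha)}$ for the mean of randomly sampled curves. That problem is linear and has no counterpart of our second term. With a single market, our rate $r_2$ below has the form found by Shen et al. (2020) for variance functions and by Kennedy et al. (2024) for heterogeneous treatment effects.

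Several of our tools are borrowed. Taylor corrections estimated at several resolutions come from Birgé and Massart (1995), Kerkyacharian and Picard (1996), and Robins et al. (2008). Kennedy et al. (2024) combine such corrections with local polynomials. The closest use of these techniques is Shirota (2026). That paper studies the covariance of a power of a latent probability curve with a fixed number of trials per curve, using truncated products of multiresolution details and moment matching by Legendre polynomials. Our clipping step follows the robust mean estimation literature, for example Catoni (2012).

To our knowledge, the two thresholds and the joint rates in $(M,N)$ are new.

## 3 Model

Market $m=1,\dots,M$ has $J$ products and an outside good. It is described by observed characteristics and instruments $V_m=(X_m,W_m)$, an unobserved quality function $\xi_m:\mathcal Z\to\mathbb R^J$, and an unknown density $f_m$ on $\mathcal Z=[0,1]^p$. Markets are i.i.d.

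Given the market, we observe $N=N(M)$ i.i.d. consumers $(Z_{im},d_{im})$. The type $Z_{im}$ has density $f_m$. A consumer of type $z$ chooses the inside goods with probabilities
$$s_m(z)=\sigma(\xi_m(z),\theta(z),V_m)\in\mathcal S=\Big\{s\in(0,1)^J:\sum_j s_j<1\Big\},$$
and the outside good with the remaining probability $s_{0m}(z)$. The map $\sigma$ is known. As in Theorem 2 of DD, the parameter $\theta(z)\in\mathbb R^D$ solves $D$ moment conditions,
$$E\,H(\theta(z);\xi_m(z),V_m)=0\qquad\text{for every }z.$$

**Assumption 1.** $V_m$ lies in a fixed compact set. For each $(t,v)$, the map $\sigma(\cdot,t,v)$ is a bijection from $\mathbb R^J$ onto $\mathcal S$. The maps $\sigma$, $\sigma^{-1}$ and $H$ are infinitely differentiable in all arguments.

Define
$$g(s,t,v)=H(t;\sigma^{-1}(s,t,v),v),\qquad g_m(t,z)=g(s_m(z),t,V_m),\qquad G(t,z)=Eg_m(t,z),$$
$$H_m(z)=g_m(\theta(z),z),\qquad R(z)=\partial_tG(\theta(z),z).$$
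Thus $R=E[H_\theta+H_\xi\xi_\theta]$ in the notation of DD. We write $\bar H$ and $\bar g$ for averages over markets.

Let $\|\cdot\|_\gamma$ be the Hölder norm on $\mathcal Z$. It controls the derivatives up to order $\lceil\gamma\rceil-1$ and the $(\gamma+1-\lceil\gamma\rceil)$-Hölder constants of the highest ones. Fix $0<\beta\le\alpha$, a constant $L>1$, and a compact convex set $\Theta\subset\mathbb R^D$.

**Definition 1.** The class $\mathcal P=\mathcal P(L)$ consists of the laws for which:

1. $\|\theta\|_\alpha\le L$, and the ball of radius $1/L$ around each $\theta(z)$ lies in $\Theta$;
2. almost surely, $\|\xi_m\|_\beta\le L$, $\|f_m\|_\beta\le L$ and $f_m\ge 1/L$;
3. $G(\theta(z),z)=0$ and $|G(t,z)|\ge|t-\theta(z)|/L$ for all $t\in\Theta$ and $z\in\mathcal Z$.

The third condition expresses identification and implies that $R(z)^{-1}$ is uniformly bounded.

Throughout, $M\to\infty$. The constants $c,C$ and the symbols $O_P,o_P$ are uniform over $\mathcal P$. We use the chain-rule bound $\|\Phi(x+u)-\Phi(x)\|_\beta\le C\|u\|_\beta$ for smooth $\Phi$, constant $x$ and bounded $\|u\|_\beta$, with arguments in a compact convex set. In particular, $\|s_m\|_\beta\le C$.

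The impossibility results need the class to contain one nondegenerate law.

**Assumption 2.** For some $L_0<L$ there is $P^*\in\mathcal P(L_0)$ under which $f_m\equiv1$, and $\theta(z)=\theta^*$ and $s_m(z)=s_m^*$ do not depend on $z$. For every $k\ge0$, the derivative $D_s^kg(s_m^*,\theta^*,V_m)$ is nonzero with positive probability.

**Remark 1.** Consider the random coefficients logit model with bounded $V_m$, normal coefficients, and $H=W^T\xi$. Its share map is a smooth bijection (Berry, 1994) with positive definite Jacobian in $\xi$, so Assumption 1 holds.

The logit integrand is bounded and holomorphic for $\max_j|\operatorname{Im}\xi_j|<1$. Hence $\sigma$ is analytic in $\xi$, and $g$ is analytic in $s$. If $W\ne0$, then $g$ is unbounded on $\mathcal S$ and so is not a polynomial. Each $D_s^kg$ therefore vanishes only on a null set. The derivative condition in Assumption 2 thus holds whenever quality has a density given $V_m$ under $P^*$.

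We treat two cases together:

- **Pointwise case:** $\|u\|_*=|u(z_0)|$ for a fixed $z_0\in\mathcal Z$, and $\mu=M$.
- **Uniform case:** $\|u\|_*=\sup_z|u(z)|$, and $\mu=M/\log M$.

**Definition 2.** An estimator $\hat\theta$ has the *oracle property* if
$$\|\hat\theta-\theta+R^{-1}\bar H\|_*=o_P(M^{-1/2}).$$

In the pointwise case this is the conclusion of Theorem 2 of DD, with the sample Jacobian replaced by its limit.

## 4 Estimation

### 4.1 Standard Approach

NAME solves $\sum_m g(\hat s_m(z_0),t,V_m)=0$ for predicted shares $\hat s_m$. It faces two obstacles.

First, prediction variance becomes bias after inversion. Take $J=1$, $H=\xi$ and $\operatorname{logit}s_m=\theta+\xi_m$, with $s_m\in[0.6,0.8]$ not depending on $z$. Let $\hat s_m$ be the purchase frequency among $N=\lceil M^{1/4}\rceil$ consumers, clipped to $[0.55,0.85]$. Its bias is exponentially small and its variance is of order $1/N$, so the hypotheses of Theorem 2 of DD hold.

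However, the logit is strongly convex on this interval. The difference between NAME and the known-share estimator therefore has mean at least $c/N$ and variance $O(1/(MN))$. Multiplied by $\sqrt M$, it diverges. That theorem thus needs a further condition, such as a prediction variance of order $o(M^{-1/2})$. For a kernel predictor with bandwidth $h$, the usual bounds then require $h^\beta+(Nh^p)^{-1}=o(M^{-1/2})$. This gives the first row of the table.

Second, accurate predictions in each market are expensive. Consider two share functions that differ by a bump at $z_0$ of height $cM^{-1/2}$ and width $M^{-1/(2\beta)}$. If $N=O(M^{p/(2\beta)})$, the $\chi^2$ divergence between the corresponding single-market samples is $O(1/M)$. By Cauchy–Schwarz, the two means of a predictor with vanishing variance differ by $o(M^{-1/2})$. Its bias cannot then be $o(M^{-1/2})$ under both. This gives the second row.

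### 4.2 Proposed Method

The moment condition holds at every $z$. We can therefore average it over a region whose size reflects the smoothness of tastes, however rough quality is. We then estimate this averaged moment directly, using the prediction only as a point of expansion.

**Rates.** For $k\ge1$ set
$$\kappa_k=\min\Big\{\frac p\alpha+\Big(1-\frac1k\Big)\frac p\beta,\ \frac p\beta\Big\},\qquad r_k=(\mu N^k)^{-1/(2+\kappa_k)},\qquad r=\max_k r_k. \tag{1}$$
Let $k^*=\lceil\alpha/\beta\rceil$. Since $\kappa_k=p/\beta$ for $k\ge k^*$, the maximum is attained at some $k\le k^*$. Put $\bar r=r$ if $\alpha/\beta$ is an integer, and
$$\bar r=\max\{r,\ r_{k^*}(\log N)^{k^*-1}\}$$
otherwise. Let $\rho=\bar r+M^{-2/3}$, and choose $b=2^{-\lambda}$, with $\lambda$ an integer, such that $\rho^{1/\alpha}/2<b\le\rho^{1/\alpha}$.

**Prediction target.** Let $Y_{im}\in\{0,1\}^{J+1}$ indicate the choice, and let $q_m=f_m\cdot(s_{0m},\dots,s_{Jm})$ be the joint density of type and choice. Then $\|q_m\|_\beta\le C$, and $q_m$ takes values in a fixed compact subset of $(0,\infty)^{J+1}$. Multiply $g\big((q_1,\dots,q_J)/\sum_{j=0}^Jq_j,t,v\big)$ by a smooth cutoff equal to one on this subset. This gives a smooth function $F(q,t,v)$, compactly supported in $q\in\mathbb R^{J+1}$, with
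$$F(q_m(z),t,V_m)=g_m(t,z).$$

We allow any prediction method, applied separately to a fixed fraction of each market's sample, such that for some $a>0$,
$$E\|\tilde q_m-q_m\|_\infty^i\le C_iN^{-ai}\qquad\text{for every }i\ge1. \tag{2}$$
Such a method always exists. A histogram with about $N^{1/8}$ equal cubic cells has bias $O(N^{-\min(\beta,1)/(8p)})$. By Hoeffding's inequality and summation over cells, its maximal stochastic error is $O(N^{-1/4})$ in every $L^i$.

**Projections.** From now on, "polynomial" means a polynomial in $z$ of total degree less than $\alpha$, unless stated otherwise. Let $\Pi_l$ be the $L^2(dz)$ projection onto functions that are polynomial on each dyadic cube of side $2^{-l}$. Its kernel $\Pi_l(z,z')$ is bounded by $C2^{pl}$ and vanishes unless $z,z'$ share a cube. Also,
$$\|\Pi_lu\|_\infty\le C\|u\|_\infty,\qquad\|u-\Pi_lu\|_\infty\le C2^{-\beta l}\|u\|_\beta .$$

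For a dyadic cube $Q$ of side $b$, let $U$ be a vector of polynomials forming an orthonormal basis under the uniform distribution on $Q$, with first entry $1$. Write
$$\Lambda[u]=b^{-p}\int_Q u(z)U(z)^T\,dz.$$

**Choice of correction terms.** For a vector $\ell$ of $k$ nonnegative integers, define
$$|\ell|=\sum_i\ell_i,\qquad\langle\ell\rangle=|\ell|-(\max_i\ell_i-\lambda)_+,\qquad\Omega(\ell)=N^{-k}2^{p\langle\ell\rangle}.$$
Let $l_0=\lfloor(a/\beta)\log_2N\rfloor$. Let $\mathcal L_k$ be the set of $\ell\in\{l_0,l_0+1,\dots\}^k$ such that every nonempty subvector $\ell_A$ satisfies
$$\Omega(\ell_A)/\mu\le2^{-2\beta|\ell_A|}. \tag{3}$$
This rule keeps a term when its noise, after averaging over markets, is below its possible size. Applying (3) to single entries gives $2^{2\beta\ell_i}\le\mu N$, so $\mathcal L_k$ is finite.

**Algorithm.** Suppose $N\ge M^\nu$ for some $\nu>0$. Fix an integer $K\ge2$ with $a\nu(K+1)\ge1$.

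1. Split each market into folds $0,\dots,K$ of size $n=\lfloor N/(K+1)\rfloor$. Fit $\tilde q_m$ on fold $0$, and set $\bar q_m=\Pi_{l_0}\tilde q_m$.

2. On fold $i\ge1$ of each market, compute $\hat q^{\,i}_l(z)=n^{-1}\sum\Pi_l(z,Z)Y$. Set
$$\hat e^{\,i}_{l_0}=\hat q^{\,i}_{l_0}-\bar q_m,\qquad \hat e^{\,i}_l=\hat q^{\,i}_l-\hat q^{\,i}_{l-1}\quad(l>l_0).$$

3. For a dyadic cube $Q$ of side $b$ and a polynomial $\vartheta:Q\to\mathbb R^D$, let $F_k(z)$ be the $k$-linear map $D_q^kF(\bar q_m(z),\vartheta(z),V_m)/k!$. Compute
$$\begin{aligned}\hat\Psi_m(\vartheta)={}&\Lambda\big[F_0-F_1[\bar q_m]\big]+\frac1{nb^p}\sum_{\text{fold }1}1\{Z\in Q\}\,F_1(Z)[Y]\,U(Z)^T\\&+\sum_{k=2}^K\sum_{\ell\in\mathcal L_k}\Lambda\big[F_k[\hat e^{\,1}_{\ell_1},\dots,\hat e^{\,k}_{\ell_k}]\big].\end{aligned}\tag{4}$$

4. Clip each entry of $\hat\Psi_m(\vartheta)$ to $[-\mu\rho,\mu\rho]$ and average over markets.

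5. On each $Q$, let $\hat\theta$ be a measurable minimizer of the Euclidean norm of this average. The minimum is over polynomials $\vartheta:Q\to\Theta$ with oscillation at most $1/\log M$.

As in NAME, the prediction is computed once, outside the optimization.

## 5 Consistency

The first result bounds the distance between the estimator and the oracle expansion. It gives consistency, with a rate, whenever $N$ grows at least like a power of $M$.

**Theorem 1.** Let Assumption 1 and (2) hold, and let $N\ge M^\nu$ for some $\nu>0$. In both the pointwise and the uniform case, the estimator of Section 4.2 satisfies
$$\|\hat\theta-\theta+R^{-1}\bar H\|_*=O_P(\bar r)+o_P(M^{-1/2}).$$
Moreover, $\|\hat\theta-\theta\|_*=O_P(M^{-1/2}+\bar r)$.

Appendix A contains the proof. The next result applies to all estimators.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $N\ge1$ be any sequence. In both cases:

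(i) For some $c>0$ and all large $M$, every estimator $\tilde\theta$ satisfies
$$\sup_{P\in\mathcal P}P\big(\|\tilde\theta-\theta\|_*\ge c(M^{-1/2}+r)\big)\ge c.$$

(ii) If some estimator has the oracle property, then $r=o(M^{-1/2})$.

Both statements remain true when $f_m\equiv1$ is known.

Appendix B contains the proof.

For $N\ge M^\nu$, the minimax rate is therefore $M^{-1/2}+\max_kr_k$ up to constants, with one exception. If $\alpha/\beta$ is not an integer and $r_{k^*}(\log N)^{k^*-1}$ dominates, our bounds differ by at most the factor $(\log N)^{k^*-1}$.

The term $r_k$ reflects the information in groups of $k$ similar consumers from the same market. For example, take $p=2$, $\alpha=4$, $\beta=1$ and $N=M^\nu$. The pointwise rate is $r_4$ for $\nu\le1/20$, then $r_3$ up to $\nu=2/17$, then $r_2$ up to $\nu=3/8$, and $M^{-1/2}$ thereafter.

## 6 Distributional properties

### 6.1 Oracle property

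The logarithmic gap above does not affect the threshold, which is exact for all $\alpha\ge\beta>0$.

**Theorem 3.** Let Assumptions 1 and 2 hold. An estimator with the oracle property exists if and only if $N/N^*\to\infty$, where
$$N^*=\begin{cases}M^{p/(2\alpha)}+M^{p/(4\alpha)+p/(8\beta)}&\text{in the pointwise case},\\[2pt] M^{p/(2\alpha)}\log M+M^{p/(4\alpha)+p/(8\beta)}\sqrt{\log M}&\text{in the uniform case}.\end{cases}$$
When $N/N^*\to\infty$, the estimator of Section 4.2 has the oracle property for every prediction method satisfying (2). This part does not require Assumption 2.

*Proof.* Let $N_k=(M^{\kappa_k/2}M/\mu)^{1/k}$. By (1),
$$\sqrt M\,r_k=(N_k/N)^{k/(2+\kappa_k)}. \tag{5}$$
The ratio $\kappa_k/k$ is strictly decreasing for $k\ge2$. Hence each $N_k$ with $k\ge3$ is smaller than $N_2$ by a power of $M$.

If $\alpha\ge2\beta$, then $N^*=N_1+N_2$. If $\alpha<2\beta$, then both $N_2$ and the second term of $N^*$ are smaller than $N_1$ by a power of $M$. In either case, $r=o(M^{-1/2})$ if and only if $N/N^*\to\infty$. Necessity follows from Theorem 2(ii).

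Conversely, suppose $N/N^*\to\infty$. Theorem 1 applies with $\nu=p/(2\alpha)$, so it remains to check that $\bar r=o(M^{-1/2})$. This is immediate if $\alpha/\beta$ is an integer. Otherwise, either $k^*\ge3$, or $k^*=2$ and $\alpha<2\beta$. In both situations $N/N_{k^*}\ge M^c$, so $\log N\le C\log(N/N_{k^*})$. By (5), $\sqrt M\,r_{k^*}(\log N)^{k^*-1}\to0$. ∎

When $\alpha>\beta$, the threshold is smaller than $M^{p/(2\beta)}$ by a power of $M$. The oracle property is then attainable at sample sizes where no single-market predictor meets the conditions of Corollary 2 of DD over the Hölder ball.

### 6.2 Asymptotic normality

The argument for Theorem 4 of DD concerns finitely many consumer types. The uniform case of Theorem 3 gives convergence of the whole function.

**Corollary 1.** Let Assumption 1 and (2) hold, and let $N/N^*\to\infty$ in the uniform case. For every fixed $P\in\mathcal P$, the process $\sqrt M(\hat\theta-\theta)$ converges weakly in $\ell^\infty(\mathcal Z)^D$ to a centered Gaussian process with covariance
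$$R(z)^{-1}E[H_m(z)H_m(z')^T]\,(R(z')^{-1})^T.$$

*Proof.* By Theorem 3 it suffices to consider $-R^{-1}\sqrt M\bar H$. Its finite-dimensional distributions converge by the central limit theorem. It is asymptotically equicontinuous by (A.6) and the continuity of $\theta$ and $R^{-1}$. ∎

## 7 Generalizations and extensions

### 7.1 Known demographics

If $f_m$ is known, for example from a census, it only needs to satisfy $1/L\le f_m\le L$. Replace $Y$ by $Y/f_m(Z)$ and $q_m$ by $(s_{0m},\dots,s_{Jm})$. The new $Y$ is bounded, and within each market $E[Yu(Z)]=\int uq_m$ for bounded $u$. The new $q_m$ is $\beta$-Hölder. Appendix A uses nothing else about $f_m$ except its upper bound, so all three theorems continue to hold.

### 7.2 Unequal sample sizes

Suppose the market sample sizes are nonrandom and lie between $N$ and $CN$. Theorem 1 applies after discarding the extra consumers. Theorem 2 applies after enlarging every sample to $\lceil CN\rceil$. The thresholds are unchanged.

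## 8 Conclusion

The sample size needed for oracle inference depends separately on the smoothness of tastes and of unobserved quality. We have determined it exactly, both at one consumer type and uniformly over types.

Several questions remain. Our tuning uses the smoothness class, and we have not constructed an adaptive version. We assume bounded qualities and a fixed number of products. A logarithmic gap remains in one regime below the threshold. The finite-sample performance of the estimator also remains to be studied.

## Appendix A. Proof of Theorem 1

Identify a polynomial on $Q$ with its coefficients in the basis $U$. Let $\mathcal B$ be a ball of fixed radius in coefficient space that contains all polynomials $Q\to\Theta$. Define
$$\Psi_m(\vartheta)=\Lambda[g_m(\vartheta(\cdot),\cdot)],\qquad\Delta_m=\hat\Psi_m-\Psi_m.$$
For large $M$ we have $M^{-2/3}\le\rho\le M^{-c}$. Since $\rho\ge r_1$ and $\kappa_1=p/\alpha$,
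$$(Nb^p)^{-1}\le C\mu\rho^2. \tag{A.1}$$

We first bound a deterministic sum. We then use it to control $\Delta_m$, and finally pass from moments to parameters.

**Lemma 1.** Let
$$\varepsilon(\ell)=\min\{2^{-\beta|\ell|},(\Omega(\ell)/\mu)^{1/2}\},\qquad T_k=\sum_{\ell\in\mathbb N_0^k}\varepsilon(\ell).$$
Then $T_1\le C\rho\log M$, and $T_k\le C\rho$ for $2\le k\le K$.

*Proof.* For $k=1$ we have $\langle\ell\rangle\le\lambda$. By (A.1), $\varepsilon(\ell)\le\min\{2^{-\beta\ell},C\rho\}$, which gives the first claim.

Suppose $2\le k\le\alpha/\beta$. Put $y_i=\max\ell-\ell_i$ and $\beta'=p(1-1/k)/2$. The pair $(y,|\ell|)$ determines $\ell$, and
$$\langle\ell\rangle\le|\ell|-\max\ell+\lambda=(1-1/k)|\ell|-|y|/k+\lambda.$$
Hence
$$\varepsilon(\ell)\le\min\{2^{-\beta|\ell|},A_y2^{\beta'|\ell|}\},\qquad A_y=(\mu N^kb^p)^{-1/2}2^{-p|y|/(2k)}.$$
For fixed $y$, the sum over $|\ell|$ splits into two geometric series and is at most $CA_y^{\beta/(\beta+\beta')}$. Summing over $y\in\mathbb N_0^k$ gives
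$$T_k\le C(\mu N^kb^p)^{-\beta/(2\beta+2\beta')}.$$
Here $\kappa_k=p/\alpha+2\beta'/\beta$. Since $\rho\ge r_k$, we have $\mu N^kb^p\ge c\rho^{-2-2\beta'/\beta}$. Thus $T_k\le C\rho$.

Suppose $k>\alpha/\beta$. Using $\langle\ell\rangle\le|\ell|$ and $\log(\mu N^k)\le C\log N$,
$$T_k\le\sum_{S\ge0}(S+1)^{k-1}\min\{2^{-\beta S},(\mu N^k)^{-1/2}2^{pS/2}\}\le Cr_k(\log N)^{k-1}.$$
If $k=k^*$, this is at most $C\bar r$ by definition. If $k>k^*$, it is at most $Cr$, because $r_k\le r_{k^*}N^{-\beta/(2\beta+p)}$. ∎

**Lemma 2.** Uniformly over $Q$ and $\vartheta\in\mathcal B$,
$$|E\Delta_m(\vartheta)|\le C\rho,\qquad E|\Delta_m(\vartheta)|^2\le C\mu\rho^2.$$
The same bounds hold for each derivative of $\Delta_m$ in the coefficients of $\vartheta$, with constants depending on its order.

*Proof.* Drop the index $m$. Let $E_0$ condition on the market and on the first-step fit, and put $\Gamma=1+N^a\|\tilde q-q\|_\infty$. By (2), every moment of $\Gamma$ is bounded.

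The functions $e_l=E_0\hat e^{\,i}_l$ are $\Pi_{l_0}(q-\tilde q)$ for $l=l_0$ and $(\Pi_l-\Pi_{l-1})q$ for $l>l_0$. Therefore
$$\|e_l\|_\infty\le C\Gamma2^{-\beta l},\qquad q-\bar q=\sum_{l\ge l_0}e_l,\qquad\sum_{l\ge l_0}2^{-\beta l}\le CN^{-a}.$$

Let $I_\ell=\Lambda[F_k[e_{\ell_1},\dots,e_{\ell_k}]]$, so that $|I_\ell|\le C\Gamma^k2^{-\beta|\ell|}$. Taylor's theorem and the choice of $K$ give
$$\Psi=\Lambda\big[F_0+F_1[q-\bar q]\big]+\sum_{k=2}^K\ \sum_{\ell_1,\dots,\ell_k\ge l_0}I_\ell+O(\Gamma^{K+1}/M). \tag{A.2}$$
The first line of (4) is conditionally unbiased for the first term of (A.2). Its conditional variance is at most $C/(Nb^p)\le C\mu\rho^2$.

Let $\hat I_\ell$ be the term of (4) indexed by $\ell$. The folds are conditionally independent, so $E_0\hat I_\ell=I_\ell$.

To bound its variance, write $\zeta^i_l=\hat e^{\,i}_l-e_l$. At a point $z$, this is a centered average of $n$ independent terms. Before centering, each term is bounded by $C2^{pl}$ and vanishes unless $|Z-z|_\infty\le2^{1-l}$. Since $f\le L$,
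$$\big|E_0\,\zeta^i_l(z)\zeta^i_l(z')^T\big|\le\frac CN\Big(1+2^{pl}\,1\{|z-z'|_\infty\le2^{2-l}\}\Big). \tag{A.3}$$
The indicator in (A.3) equals one on a fraction at most $C2^{-p(l-\lambda)_+}$ of $Q\times Q$.

By multilinearity, $\hat I_\ell-I_\ell$ is a sum over nonempty $A\subset\{1,\dots,k\}$. The term for $A$ has $\zeta^i_{\ell_i}$ in the positions $i\in A$ and $e_{\ell_i}$ in the others. Write its second moment as an integral over $Q\times Q$, multiply the bounds (A.3) over $i\in A$, and expand the product. The result is at most
$$C\Gamma^{2k}\,2^{-2\beta|\ell_{A^c}|}\,N^{-\#A}\sum_{A'\subset A}2^{p\langle\ell_{A'}\rangle}\le C\Gamma^{2k}\,2^{-2\beta|\ell_{A^c}|}\,\Omega(\ell_A). \tag{A.4}$$
Here $\langle\ell_\emptyset\rangle=0$. The inequality holds because adding an entry to a vector cannot decrease $\langle\cdot\rangle$.

Now set
$$w(\ell)=\sum_{A\ne\emptyset}2^{-\beta|\ell_{A^c}|}\,\varepsilon(\ell_A).$$
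If $\ell\in\mathcal L_k$, then (3) and (A.4) bound the conditional standard deviation of $\hat I_\ell$ by $C\Gamma^k\sqrt\mu\,w(\ell)$. If $\ell\notin\mathcal L_k$, then $\varepsilon(\ell_A)=2^{-\beta|\ell_A|}$ for some $A$, so $|I_\ell|\le C\Gamma^kw(\ell)$. By Lemma 1,
$$\sum_{k=2}^K\ \sum_{\ell_1,\dots,\ell_k\ge l_0}w(\ell)\le C\sum_{k=2}^K\sum_{i=1}^kN^{-a(k-i)}T_i\le C\Big(N^{-a}T_1+\sum_{i=2}^KT_i\Big)\le C\rho.$$

Thus $\Delta$ has conditional mean at most $C\Gamma^{K+1}\rho$ in norm, and conditional standard deviation at most $C\Gamma^K\sqrt\mu\,\rho$. Taking expectations proves both bounds.

Differentiating in the coefficients of $\vartheta$ replaces $F$ by one of its $t$-derivatives and introduces bounded factors from $U$. The same argument therefore applies to the derivatives. ∎

Let $\Delta'_m$ be the clipped version of $\hat\Psi_m$ minus $\Psi_m$, and set
$$\mathcal E_Q=\sup_{\vartheta\in\mathcal B}\Big|\frac1M\sum_m\Delta'_m(\vartheta)\Big|.$$

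**Lemma 3.** For each $Q$, $E\mathcal E_Q\le C\rho$. In the uniform case, $\max_Q\mathcal E_Q=O_P(\rho)$.

*Proof.* We have $\mu\rho\to\infty$, so eventually all entries of $\Psi_m$ are at most $\mu\rho/2$ in absolute value. Then, entry by entry,
$$|\Delta'_m|\le\min\{|\Delta_m|,2\mu\rho\},\qquad|\Delta'_m-\Delta_m|\le\frac{2\Delta_m^2}{\mu\rho}. \tag{A.5}$$

Sobolev's inequality bounds a squared supremum over $\mathcal B$ by a constant times the sum of the squared $L^2(\mathcal B)$ norms of finitely many derivatives. Lemma 2, independence across markets and $\mu\le M$ therefore give
$$E\sup_{\mathcal B}\Big|\frac1M\sum_m\Delta_m\Big|^2\le C\rho^2,\qquad E\sup_{\mathcal B}\big(|\Delta_m|^2+|\nabla\Delta_m|^2\big)\le C\mu\rho^2.$$
Together with (A.5), these prove the first claim.

Now let $\mu=M/\log M$. At a fixed $\vartheta$, each entry of $\Delta'_m$ has mean $O(\rho)$, variance at most $C\mu\rho^2$, and absolute value at most $2\mu\rho$. For $x\ge1$, Bernstein's inequality gives
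$$P\Big(\Big|\frac1M\sum_m\Delta'_m(\vartheta)\Big|>(C+x)\rho\Big)\le Ce^{-cxM/\mu}=CM^{-cx}.$$

There are at most $CM^{p/\alpha}$ cubes. For each, take a net of $\mathcal B$ with mesh $M^{-2-p/\alpha}$. The total number of points is polynomial in $M$, so a union bound with a large fixed $x$ controls all of them.

For each cube, the Lipschitz constant of $M^{-1}\sum_m\Delta'_m$ has expectation at most $C\sqrt M$, by the gradient bound above. The discretization errors, summed over cubes, thus have expectation $O(M^{-3/2})=o(\rho)$. ∎

*Proof of Theorem 1.* Put $\gamma=\min(\beta,1)$ and $\delta=1/\log M$, so that $b^\gamma=o(\delta)$. On $\Theta\times\mathcal Z$, the functions $g_m$ and $\partial_tg_m$ are bounded, Lipschitz in $t$, and $\gamma$-Hölder in $z$, with nonrandom constants.

By Hoeffding's inequality, $\mathbb G=\sqrt M(\bar g-G)$ has sub-Gaussian increments for the metric $C|\cdot|^\gamma$. Let $\omega$ be its modulus of continuity in Euclidean distance. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives
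$$E\|\mathbb G\|_\infty\le C,\qquad E\,\omega(x)\le Cx^\gamma\sqrt{\log(e/x)}\quad(0<x\le1). \tag{A.6}$$
Note that $\sqrt M\bar H(z)=\mathbb G(\theta(z),z)$.

Fix $Q$ and $x\in Q$, and work on the event where $\|\mathbb G\|_\infty\le\delta\sqrt M$ and $\mathcal E_Q\le\delta$. Write $\|\cdot\|_Q$ for the supremum norm on $Q$, and $\bar\Psi=M^{-1}\sum_m\Psi_m$.

Let $\vartheta^\circ$ be the Taylor polynomial of $\theta$ at $x$ minus the constant $R(x)^{-1}\bar H(x)$. The Taylor error on $Q$ is $O(b^\alpha)$. Hence $\|\vartheta^\circ-\theta\|_Q\le C\delta$, and $\vartheta^\circ$ has oscillation $o(\delta)$. For large $M$ it is therefore feasible in step 5, and
$$|\bar\Psi(\hat\theta)|\le|\bar\Psi(\vartheta^\circ)|+2\mathcal E_Q. \tag{A.7}$$

The right side of (A.7) is $O(\delta)$. By the oscillation constraint, the first column of $\bar\Psi(\hat\theta)$ equals $G(\hat\theta(x),x)+O(\delta)$. The identification condition now yields $\|\hat\theta-\theta\|_Q\le C\delta$.

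For $\vartheta\in\{\hat\theta,\vartheta^\circ\}$ and $z\in Q$, expanding $G$ in $t$ gives
$$\begin{aligned}\bar g(\vartheta(z),z)&=R(x)(\vartheta-\theta)(z)+\bar H(x)+O\big(\delta\|\vartheta-\theta\|_Q+M^{-1/2}\omega(\sqrt\delta)\big)\\&=R(x)(\vartheta-\vartheta^\circ)(z)+O\big(\delta\|\vartheta-\vartheta^\circ\|_Q+\eta_M\big),\end{aligned}$$
where
$$\eta_M=b^\alpha+M^{-1/2}\big(\omega(\sqrt\delta)+\delta\|\mathbb G\|_\infty\big).$$

On polynomials, $|\Lambda[\cdot]|$ and $\|\cdot\|_Q$ are equivalent norms, with constants independent of $Q$. Applying $\Lambda$ therefore gives, for large $M$,
$$|\bar\Psi(\vartheta^\circ)|\le C\eta_M,\qquad|\bar\Psi(\hat\theta)|\ge c\|\hat\theta-\vartheta^\circ\|_Q-C\eta_M.$$
Combining these with (A.7) and evaluating at $x$,
$$|\hat\theta(x)-\theta(x)+R(x)^{-1}\bar H(x)|\le C(\mathcal E_Q+\eta_M).$$

Neither $C$ nor $\eta_M$ depends on $Q$ or $x$. By (A.6), $\eta_M\le\rho+o_P(M^{-1/2})$. By (A.6) and Lemma 3, the event we used has probability tending to one, simultaneously for all $Q$ in the uniform case. Lemma 3 and $\rho=\bar r+o(M^{-1/2})$ give the expansion. The rate follows because $\|\bar H\|_\infty=O_P(M^{-1/2})$. ∎

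## Appendix B. Proof of Theorem 2

All laws below have $f_m\equiv1$. Auxiliary symbols, including $b$, are defined afresh. Let $G^*$ and $R^*$ be the values of $G$ and $R$ under $P^*$, and let $H_m^*=g(s_m^*,\theta^*,V_m)$.

We specify the share functions first and recover tastes and qualities from them. The following lemma checks that the resulting laws lie in the model.

**Lemma 4.** There is $\epsilon_1>0$ with the following property. Consider a law of $(V_m,s_m^*,s_m(\cdot))$ under which the distribution of $(V_m,s_m^*)$ is absolutely continuous with respect to its distribution under $P^*$. Suppose that $\|s_m-s_m^*\|_\beta\le\epsilon_1$ almost surely, and that $G(t,z)=Eg(s_m(z),t,V_m)$ satisfies
$$\Delta:=\sup_z\|G(\cdot,z)-G^*\|_{C^1(\Theta)}\le\epsilon_1.$$
Then $G(\cdot,z)$ has a unique zero $\theta(z)\in\Theta$, and
$$|\theta(z)-\theta^*|+|R(z)-R^*|\le C\Delta.$$
If also $\|\theta-\theta^*\|_\alpha\le\epsilon_1$, then setting $\xi_m(z)=\sigma^{-1}(s_m(z),\theta(z),V_m)$ gives a law in $\mathcal P$.

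*Proof.* The smallest singular value of $R^*$ is at least $1/L_0>1/L$. Choose a small closed ball around $\theta^*$, and then choose $\epsilon_1$ small. On this ball, $\partial_tG$ is as close to $R^*$ as we wish. The map $t\mapsto t-(R^*)^{-1}G(t,z)$ is then a contraction of the ball, and its fixed point $\theta(z)$ satisfies the stated bound.

Inside the ball, closeness of the derivative gives $|G(t,z)|\ge|t-\theta(z)|/L$. Outside it, for small $\epsilon_1$,
$$|G(t,z)|\ge|t-\theta^*|/L_0-\Delta\ge|t-\theta(z)|/L.$$
This proves uniqueness and the third condition of Definition 1. The chain-rule bound gives $\|\xi_m\|_\beta\le L_0+C\epsilon_1$. Since $L_0<L$, the first two conditions also hold for small $\epsilon_1$. ∎

We use two standard bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose the parameters of several laws are $2s$-separated in a seminorm. Then every estimator errs by at least $s$ under one of the laws, with probability bounded away from zero, in either of these situations:

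- There are two laws with bounded Kullback–Leibler divergence.
- There are $n+1\ge3$ laws, each with divergence at most $(\log n)/10$ from the first.

**Step 1: the term $M^{-1/2}$.** By Assumption 2, some coordinate $H^*_{1m}$ of $H_m^*$ has positive variance. Reweight the distribution of $(V_m,s_m^*)$ by $1+M^{-1/2}H^*_{1m}$, and keep $s_m\equiv s_m^*$. By Lemma 4, this gives a law in $\mathcal P$ for large $M$.

Under the new law, the first coordinate of $G(\theta^*,z)$ is $M^{-1/2}E_{P^*}(H^*_{1m})^2$. Since $G$ is Lipschitz in $t$, its zero is at distance at least $cM^{-1/2}$ from $\theta^*$. The divergence between the two $M$-market samples is bounded. This proves the lower bound $cM^{-1/2}$.

**Step 2: alternatives for the term $r$.** Choose $k\le k^*$ with $r=r_k$. There are finitely many possible values of $k$, so constants can be chosen independently of it. For a small fixed $\epsilon\in(0,1)$, set
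$$h=r^{1/(k\beta)},\qquad b=\max\{h,r^{1/\alpha}\},\qquad\tau=\epsilon h^\beta.$$
Then $\tau^k=\epsilon^kr$ and $b^ph^{p(k-1)}=r^{\kappa_k}$. Hence
$$\mu Nb^pr^2\,(Nh^p)^{k-1}=1. \tag{B.1}$$
Since $r\ge r_1$, we have $\mu Nb^pr^2\ge1$. Thus $Nh^p\le1$ whenever $k\ge2$.

By Assumption 2, there are a unit vector $e\in\mathbb R^J$ and a coordinate $g_1$ of $g$ such that $\partial_e^kg_1(s_m^*,\theta^*,V_m)$ is nonzero with positive probability. Let $\chi_m$ be its sign. Fix a smooth $\psi:\mathbb R^p\to[0,1]$ that equals one on $[-1,1]^p$ and vanishes outside $[-2,2]^p$.

We define a null law $P_\circ$ and an alternative $P_x$ for each $x\in\mathcal Z$. Under all of them, $(V_m,s_m^*)$ has its $P^*$ distribution.

If $k=1$, let $P_\circ=P^*$. Under $P_x$, set
$$s_m(z)=s_m^*+\tau\chi_m\,\psi((z-x)/b)\,e.$$

If $k\ge2$, fix a nonzero smooth $\phi:\mathbb R^p\to[0,1]$ with compact support in $(0,1)^p$. In each market, draw an independent offset $O_m$ uniformly from $[0,1)^p$, and set
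$$s_m(z)=s_m^*+\tau e\sum_{y\in h(O_m+\mathbb Z^p)}\eta_{my}\,\phi((z-y)/h).$$
Given $(V_m,s_m^*,O_m)$, the heights $\eta_{my}\in[-1,1]$ are independent. They are uniform under $P_\circ$. Under $P_x$ they have density
$$\tfrac12\big\{1+\chi_m\,\psi((y-x)/b)\,\pi_k(\eta)\big\}.$$
Here $\pi_k$ is the Legendre polynomial of degree $k$. It satisfies $|\pi_k|\le1$, and $\int_{-1}^1\eta^i\pi_k(\eta)\,d\eta$ is zero for $i<k$ and positive for $i=k$.

In all cases, $|s_m-s_m^*|\le\tau$ and $\|s_m-s_m^*\|_\beta\le C\tau h^{-\beta}=C\epsilon$.

**Step 3: the implied tastes are smooth and separated.** We claim that $G$ equals a function $G_\circ(t)$ under $P_\circ$, while under $P_x$,
$$G(t,z)=G_\circ(t)+\tau^kB\big(t,(z-x)/b\big). \tag{B.2}$$
We also claim that every derivative of $G_\circ$ and $B$ is bounded uniformly in $M$, that $B(t,w)=0$ for $|w|_\infty>3$, and that $|B(\theta^*,0)|\ge c$ for large $M$.

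For $k=1$, these claims follow from
$$B(t,w)=\tau^{-1}E\big[g(s_m^*+\tau\chi_m\psi(w)e,t,V_m)-g(s_m^*,t,V_m)\big].$$
The first coordinate of $B(\theta^*,0)$ tends to $E|\partial_eg_1(s_m^*,\theta^*,V_m)|>0$.

For $k\ge2$, the random offset makes the relative position $u$ of $z$ in its cell uniform on $[0,1)^p$. Hence $G_\circ$ does not depend on $z$, and (B.2) holds with
$$B(t,w)=\frac1{2\tau^k}\,E\Big[\chi_m\int_{[0,1]^p}\!\psi\Big(w-\frac{hu}b\Big)\int_{-1}^1g\big(s_m^*+\tau\eta\phi(u)e,t,V_m\big)\,\pi_k(\eta)\,d\eta\,du\Big].$$
Expand $g$ in $\tau$. The terms of degree below $k$ integrate to zero against $\pi_k$, and the same is true after differentiating in $t$. Together with $h\le b$, this gives the derivative bounds and the support property. The first coordinate of $B(\theta^*,0)$ equals
$$\frac1{2\,k!}\,E|\partial_e^kg_1(s_m^*,\theta^*,V_m)|\int\phi^k\int_{-1}^1\eta^k\pi_k(\eta)\,d\eta+O(\tau),$$
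which is bounded away from zero. This proves the claims.

Lemma 4 applies with $\Delta\le C\tau$. It gives a constant zero $\theta_\circ$ under $P_\circ$ and a zero $\theta_x(z)$ under $P_x$.

To check smoothness, let $T(y,w)$ be the zero near $\theta^*$ of $G_\circ+yB(\cdot,w)$, for scalar $|y|\le\tau^k$. By the implicit function theorem, every derivative of $T$ is uniformly bounded. Since $T(0,w)=\theta_\circ$, the function $T(y,\cdot)-\theta_\circ$ and each of its derivatives are $O(|y|)$. Since $\theta_x(z)=T(\tau^k,(z-x)/b)$,
$$\|\theta_x-\theta_\circ\|_\alpha\le C\tau^kb^{-\alpha}\le C\epsilon.$$
For small $\epsilon$ and large $M$, all these laws therefore lie in $\mathcal P$.

Under $P_x$ we have $|G(\theta_\circ,x)|=\tau^k|B(\theta_\circ,0)|\ge c\tau^k$. Lipschitz continuity of $G$ and the support property give
$$|\theta_x(x)-\theta_\circ|\ge c\epsilon^kr,\qquad\theta_x(z)=\theta_\circ\ \text{ if }|z-x|_\infty>3b. \tag{B.3}$$
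Moreover, under each of the laws and for all $z$,
$$|H_m(z)-H_m^*|+|R(z)-R^*|\le C\tau. \tag{B.4}$$

**Step 4: the laws are hard to distinguish.** Augment the data by revealing every $s_m^*$ and, if $k\ge2$, every $O_m$. We show that the augmented samples satisfy
$$\mathrm{KL}(P_x,P_\circ)\le C\epsilon^2M/\mu. \tag{B.5}$$
All choice probabilities are bounded away from zero. For $k=1$, the divergence is therefore at most $CMNb^p\tau^2$, and (B.1) gives (B.5).

For $k\ge2$, condition on $(V_m,s_m^*,O_m)$ and on the consumer types. These have the same distribution under both laws. Choices in different cells are then independent.

Consider a cell with $n$ consumers. Given its height $\eta$, the probability of a vector of choices has the form $\prod_{i\le n}(p_i+\tau\eta a_i)$, with $c\le p_i\le1$ and $|a_i|\le C$. Its average under $P_\circ$ is at least $(c/2)^n$. By orthogonality of $\pi_k$, its averages under the two laws agree if $n<k$, and otherwise differ by at most $C^n\tau^k$.

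Summing over the $(J+1)^n$ choice vectors bounds the $\chi^2$ divergence of the cell, and hence its Kullback–Leibler divergence, by $C_1^n\tau^{2k}1\{n\ge k\}$ for a constant $C_1$. The count $n$ is binomial with $N$ trials and success probability at most $h^p$. Since $Nh^p\le1$,
$$E\big[C_1^n1\{n\ge k\}\big]\le E\Big[C_1^n\binom nk\Big]\le(C_1Nh^p)^ke^{C_1Nh^p}\le C(Nh^p)^k.$$
At most $C(b/h)^p$ cells per market have a changed distribution. Hence, by (B.1),
$$\mathrm{KL}(P_x,P_\circ)\le CM(b/h)^p\tau^{2k}(Nh^p)^k=C\epsilon^{2k}M/\mu,$$
which proves (B.5).

**Step 5: proof of (i).** In the pointwise case, let $\mathcal X=\{z_0\}$. In the uniform case, let $\mathcal X$ be a grid in $\mathcal Z$ with spacing $4b$, so that $\log\#\mathcal X\ge c\log M$.

By (B.3), the parameters of $P_\circ$ and of the $P_x$, $x\in\mathcal X$, are $c\epsilon^kr$-separated in the seminorm $\|u\|_{\mathcal X}=\max_{x\in\mathcal X}|u(x)|$. By (B.5), the divergences are bounded in the pointwise case. In the uniform case they are at most $(\log\#\mathcal X)/10$ if $\epsilon$ is small. Fix such an $\epsilon$. Every estimator $\tilde\theta$ based on the augmented data then satisfies
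$$\max_{P\in\{P_\circ\}\cup\{P_x:\,x\in\mathcal X\}}P\big(\|\tilde\theta-\theta\|_{\mathcal X}\ge cr\big)\ge c. \tag{B.6}$$
Since $\|\cdot\|_{\mathcal X}\le\|\cdot\|_*$, this and Step 1 prove (i).

**Step 6: proof of (ii).** Under each law in (B.6), both $H_m(z)$ and $H_m^*$ have mean zero. By (B.4), Hoeffding's inequality and a union bound,
$$\|R^{-1}\bar H-(R^*)^{-1}\bar H^*\|_{\mathcal X}=O_P\Big(\tau\sqrt{\log(2\#\mathcal X)/M}\Big)=o_P(M^{-1/2}),$$
uniformly over these laws. The last equality uses $\tau\le r^{1/k}$ and $\log(2\#\mathcal X)\le C\log(1/r)$.

Suppose $\hat\theta$ has the oracle property. Then $\tilde\theta=\hat\theta+(R^*)^{-1}\bar H^*$ is a function of the augmented data, and $\|\tilde\theta-\theta\|_{\mathcal X}=o_P(M^{-1/2})$ uniformly over the laws in (B.6). If $\sqrt M\,r$ were bounded away from zero along a subsequence, this would contradict (B.6). Hence $r=o(M^{-1/2})$. ∎
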